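\documentclass[10pt]{article}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage{amsthm,amsmath,amssymb}

\newcommand{\ep}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\hIC}{\widehat{IC}_n}
\newcommand{\riP}{\stackrel{P}{\longrightarrow}}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{Remark}[Theorem]{Remark}

\begin{document}
\title{EFFICIENT ESTIMATION OF THE DIFFUSION COVARIATION UNDER JUMPS OF ANY ACTIVITY LINKED BY AN UNKNOWN HOMOGENEOUS L\'EVY COPULA}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study two discretely observed asset prices with stochastic volatility. Their small jumps are stable-like, with possibly different indices, and are linked by a L\'evy copula. The threshold estimator of the diffusion covariation is known to lose the speed $\sqrt h$ when these jumps are very active. We construct an estimator which keeps the speed $\sqrt h$, and the asymptotic variance of the jump-free case, for all indices in $]0,2[$ and every homogeneous L\'evy copula. Neither the indices nor the copula have to be known or estimated. For stable marginals with indices below $4/3$ the volatility may be any adapted c\`adl\`ag process; otherwise we restrict its reaction to the jumps. Two lower bounds show that uniform estimation at speed $\sqrt h$ is in general impossible if homogeneity is dropped, or if only the sum of the two prices is used.
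\end{abstract}

\section{Introduction}

Let a pair of log-prices $X=(X^{(1)},X^{(2)})$ follow
$$dX_t=a_t\,dt+\sigma_t\,dW_t+dJ_t,\qquad t\in[0,T],$$
where $W$ is a planar Wiener process and $J$ collects the jumps. The data are $X_{t_j}$, $t_j=jh$, $h=T/n$. With $c=\sigma\sigma^\top$, the quantity to be estimated is the diffusion covariation $IC=\int_0^Tc^{12}_t\,dt$. The {\it threshold estimator} adds up the products $\Delta_jX^{(1)}\Delta_jX^{(2)}$ over the intervals where both increments are at most $\ep$ in absolute value. With finite activity jumps it is asymptotically mixed normal with speed $\sqrt h$ (\cite{MG12}).

Gobbi and Mancini \cite{GM07} treat small jumps with stable marginals of indices $\alpha_1\le\alpha_2$ and L\'evy copula $C_\gamma=\gamma C_\perp+(1-\gamma)C_\parallel$, a mixture of independence and complete dependence. Their main theorem, a central limit theorem for the truncated co-increments of the jumps, has a centering term of order $\ep^{1+\alpha_2/\alpha_1-\alpha_2}$. This dominates $\sqrt h$ as soon as $\alpha_1\ge1$. Mancini \cite{M17} completed the analysis and confirmed that the threshold estimator is efficient only under a restriction on the indices. For L\'evy processes, Papagiannouli \cite{P20} extended the spectral method of Jacod and Rei\ss\ \cite{JR14}. Her speed is $(n\log n)^{-(2-r)/2}$ for a co-jump index $r>1$, and under complete dependence $r>2\alpha_1\alpha_2/(\alpha_1+\alpha_2)$.

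For a single price with stable-like jumps the speed $\sqrt h$ can be restored. Jacod and Todorov \cite{JT14,JT16} do so by comparing characteristic function estimators at several frequencies. Boniece, Figueroa-L\'opez and Han \cite{BFH} compare several thresholds, for indices below $8/5$. Related corrections appear in \cite{AG20,Bu16,Mi20}. These methods use the fact that the bias is a sum of powers of one tuning parameter, and they reach the covariation through the variance of $X^{(1)}+X^{(2)}$. When $\alpha_1\ne\alpha_2$ and the copula is not specified, the jumps of this sum have no such structure.

Here we prove (Theorem \ref{main}) that a feasible central limit theorem with speed $\sqrt h$, and with the same variance as in the absence of jumps, holds for {\it all} $\alpha_1,\alpha_2\in\,]0,2[$ and {\it all} homogeneous L\'evy copulas. These copulas form an infinite dimensional class, containing every $C_\gamma$ and the Clayton family. Asymmetric and tempered marginals and stochastic jump scales are allowed. Theorem \ref{lower} shows that, for $1<\alpha_1<\alpha_2$, no method based on the series $X^{(1)}+X^{(2)}$ attains this speed uniformly over the class, whereas our estimator does. It also shows that the exponent found in \cite{GM07} becomes a barrier for all estimators if the copula is arbitrary.

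Our method uses a separate threshold for each price. If the two thresholds are multiplied by $x^{1/\alpha_1}$ and $x^{1/\alpha_2}$, each term of the bias is multiplied by a power of $x$, up to logarithms, whatever the homogeneous copula. Hence some linear combination of threshold estimators has negligible bias. It depends on the indices, but a linear program does nearly as well without knowing them. The idea of imitating an unknown filter by convex optimization, using that filters commute, is taken from the denoising work of Juditsky and Nemirovski \cite{JN09}.

For $\alpha_2<4/3$ the result holds under the model assumptions of \cite{GM07}. For larger indices we add condition {\bf A5}, which is met by It\^o semimartingale volatilities and by arbitrarily rough volatilities independent of the jumps. We make no claim in that range without {\bf A5}. In financial terms, the result gives confidence intervals of the usual length for the diffusive part of the covariance of two assets.

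Section 2 gives the model and the estimator. Section 3 contains auxiliary estimates and the inequality behind the linear program. In section 4 we prove the consistency of the standard error, the central limit theorem and the lower bounds. The appendix recalls the results we use for continuous processes.

\section{The framework}

On a filtered probability space $(\Omega,\F,(\F_t),P)$ let $X=X_0+D+S+R$, where
$$D_t=\int_0^ta_s\,ds+\int_0^t\sigma_s\,dW_s,\qquad
S^{(q)}_t=\sum_{m=1}^M\int_0^tg^{(q)}_{m,s-}\,dL^{(q)}_{m,s},\quad q=1,2 .$$

\begin{quote}
{\bf A1}. $W$ is a standard Wiener process in $\R^2$, and $L_1,\dots,L_M$ are L\'evy processes in $\R^2$ without Gaussian part. They are independent and jointly form an $(\F_t)$-L\'evy process.

{\bf A2}. The processes $a,\sigma,g_1,\dots,g_M$ are adapted and c\`adl\`ag.

{\bf A3}. $R$ is the sum of its jumps, and $\sum_{t\le T}|\Delta R_t|^r<\infty$ a.s.\ for some $r\in\,]0,1[$.

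{\bf A4}. There are positive numbers $p_1,p_2,b_1,\dots,b_M$ such that the L\'evy measure $\nu_m$ of $L_m$ satisfies, for all $x>0$ and all Borel sets $B$,
$$\nu_m\big(\{(x^{p_1}z_1,x^{p_2}z_2):z\in B\}\big)=x^{-b_m}\nu_m(B).$$
\end{quote}

We normalize $p=(p_1,p_2)$ by $p_1\vee p_2=1$. If $L_m^{(q)}$ has jumps, it is stable with index $\alpha_{mq}=b_m/p_q<2$. Let $\bar\alpha$ be the maximum of $1$ and of these indices.

\begin{Remark}\label{copula}
A L\'evy copula $C$ is {\it homogeneous} if $C(xu,xv)=xC(u,v)$ for $x>0$ (\cite{KT06}). If the marginals are stable, with tail integrals $U_q$, the joint tail integral $U(z)=C(U_1(z_1),U_2(z_2))$ then satisfies $U(x^{1/\alpha_1}z_1,x^{1/\alpha_2}z_2)=U(z)/x$. This is {\bf A4} with $M=1$. In the model of \cite{GM07} we have $C=C_\gamma$ and $g_1\equiv(1,1)$. The finite activity part, and the removal of the stable jumps larger than $1$, give a process $R$ with finitely many jumps.
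\end{Remark}

\begin{Remark}
Exact stability is not needed. Let a pure jump L\'evy process $J$ have a homogeneous copula, and let its right and left marginal tails satisfy
$$U_q^\pm(x)=k_q^\pm x^{-\alpha_q}+O(x^{-r_0})\quad\text{as }x\downarrow0,\qquad k_q^\pm\ge0,\quad 0<r_0<1\le\alpha_q .$$
This covers the CGMY, NIG and Variance Gamma laws. The copula corresponds to a measure $\Pi$ with marginals $z^{-2}dz$ and $\Pi(xB)=\Pi(B)/x$ (see \cite{EK12}). We can realize $J$ from a Poisson measure with intensity $dt\,\Pi(dz)$, with jumps $(f_1(z_1),f_2(z_2))$, where $f_q(0)=0$ and $f_q(\pm z)=\pm\inf\{x>0:U_q^\pm(x)\le1/z\}$ for $z>0$. Build $L_1$ from the same Poisson measure with $f_q^0(\pm z)=\pm(k_q^\pm z)^{1/\alpha_q}$. It satisfies {\bf A4}. Inverting the tails gives $f_q(z)-f_q^0(z)=O(|z|^{1+\iota})$ near $0$ for some $\iota>0$. So $J-L_1$ is a drift plus a process satisfying {\bf A3} for $r>1/(1+\iota)$.
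\end{Remark}

Fix positive numbers $\delta_n\to0$ with $1/\delta_n=O(\log\log n)$. We work under {\it one} of the next two assumptions, each of which comes with its own threshold $\ep$.

\begin{quote}
{\bf A5}. $\ep=h^{1/2-\delta_n}$, and $\sigma_t=G(Z_t,Y_t)$ with $G$ locally Lipschitz and $Z,Y$ finite dimensional, adapted and c\`adl\`ag. Moreover:

{\bf A5.1} for each $t$, the increments of $(L_1,\dots,L_M)$ after $t$ are independent of the $\sigma$-field $\G_t$ generated by $\F_t$ and the whole paths of $W$ and $Z$;

{\bf A5.2} there are $H\in\,]\bar\alpha/4,1/2]$, stopping times $T_k\uparrow\infty$ and constants $K_k$ such that $Y'=(Y,g_1,\dots,g_M)$ satisfies $E[|Y'_{t\wedge T_k}-Y'_{s\wedge T_k}|^2\wedge1]\le K_k|t-s|^{2H}$.

{\bf A6}. $\ep=h^{3/8}$, the $g_m$ are constants, $\bar\alpha<4/3$ and $r<2/3$.
\end{quote}

When $Z$ is constant, {\bf A5.1} follows from {\bf A1}. So {\bf A5} holds, with $H=1/2$, if $\sigma$ and the $g_m$ are It\^o semimartingales with locally bounded characteristics, even if they jump together with $X$. No regularity is asked of $Z$, which may depend on $W$. Under {\bf A6} nothing beyond {\bf A2} is asked of $\sigma$.

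\medskip\noindent{\bf The estimator.} For $u\in\R^2$ let
$$V(u)=\sum_{j=1}^n\prod_{q=1}^2\Delta_jX^{(q)}1_{\{|\Delta_jX^{(q)}|\le\ep e^{u_q}\}},\qquad \Delta_jX=X_{t_j}-X_{t_{j-1}} .$$
Let $Q_n=\{0,\frac1n,\frac2n,\dots,3\}^2$ and $\tau_n=h^{1/2+\delta_n}$. A {\it filter} is a real vector $w=(w_v)_{v\in Q_n}$ with $\sum_vw_v=1$. We put $wV(u)=\sum_vw_vV(u+v)$ and $\|w\|=\sum_v|w_v|$. Define $(\hat w,\hIC)$ as a minimizer, over filters $w$ and real numbers $y$, of
$$\mathcal J(w,y)=\max_{u\in Q_n}|wV(u)-y|+\tau_n\|w\| .$$
This is a linear program with $O(n^2)$ variables. To have a measurable choice we take the minimizer of least Euclidean norm.

\medskip\noindent{\bf Notation.} $K$ is a constant that may change from line to line. It may depend on the model and on the sequence $(\delta_n)$, but not on $n,j,u$ or the integer $N$ introduced below. Throughout, $n$ is large.

\section{Preliminary results}

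We begin with three reductions, in force until the end of the proof of Theorem \ref{main}.

First, by moving a drift into $a$, we take the characteristic exponent of $L_m$ to be
$$\psi_m(\xi)=\int\Big(e^{i\xi\cdot z}-1-i\sum_q\xi_q\chi_{mq}(z_q)\Big)\nu_m(dz),$$
where $\chi_{mq}(x)$ is $x$ if $\alpha_{mq}>1$, is $x1_{\{|x|\le1\}}$ if $\alpha_{mq}=1$, and is $0$ otherwise.

Second, under {\bf A5} only, we move into $R$ each integral with respect to an $L_m^{(q)}$ of index less than $1$, and replace that coordinate by $0$. This preserves {\bf A3}, with a larger $r<1$, and {\bf A4}. We discard any $L_m$ that vanishes. Thus {\it under {\bf A5} all indices are at least $1$}.

Third, we localize. Under {\bf A5}, stop $Y'$ at $T_k$ and project $a,Z,Y'$ onto balls of radius $k$. Under {\bf A6}, project $a$ and $\sigma$. This leaves $X$ and $c$ unchanged on an event whose probability tends to $1$ as $k\to\infty$. So we may assume that all coefficients are bounded and, under {\bf A5}, that $G$ is Lipschitz and $E|Y'_t-Y'_s|^2\le K|t-s|^{2H}$.

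Fix $\alpha\in\,]\bar\alpha,2[$, with $\alpha<4H$ under {\bf A5} and $\alpha<4/3$ under {\bf A6}. Set
$$d_j=\Delta_jD,\quad s_j=\Delta_jS,\quad \bar s_j^{(q)}=\sum_mg^{(q)}_{m,t_{j-1}}\Delta_jL_m^{(q)},\quad \theta_n=\sum_jd_j^{(1)}d_j^{(2)},$$
and $\Omega_n=\{\max_j|d_j|\le\ep/2\}$. Under {\bf A5} let $\bar d_j=\int_{t_{j-1}}^{t_j}G(Z_t,Y_{t_{j-1}})\,dW_t$. Under {\bf A6} let $\bar d_j=0$ and $\G_t=\F_t$. In both cases $\bar d_j$ is $\G_{t_{j-1}}$-measurable, up to null sets, and $E[\bar d_j|\F_{t_{j-1}}]=0$.

\begin{Lemma}
We have $P(\Omega_n)\to1$ and
\begin{gather}
\sum_j(|\Delta_jR|\wedge\ep)\le\ep^{1-r}\sum_{t\le T}|\Delta R_t|^r,\label{mR}\\
E(|s_j|\wedge\ep)^2+E(|\bar s_j|\wedge\ep)^2\le Kh\ep^{2-\alpha}.\label{mS}
\end{gather}
Under {\bf A5} we also have
\begin{equation}\label{mF}
E|d_j-\bar d_j|^2\le Kh^{1+2H},\qquad E(|s_j-\bar s_j|\wedge\ep)\le K(h^{H+1/\alpha}+h\ep).
\end{equation}
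\end{Lemma}

\begin{proof}
The exponential inequality for continuous martingales gives $P(\Omega_n^c)\le4n\exp(-\ep^2/(Kh))$, and $\ep^2/h$ grows faster than any power of $\log n$. Inequality (\ref{mR}) follows from $x\wedge\ep\le\ep^{1-r}x^r$ and the subadditivity of $x^r$. The first part of (\ref{mF}) follows from the It\^o isometry.

Let $L'$ be $L_m^{(q)}$ with its jumps larger than $1$ in absolute value removed. The increments of the two processes agree on $[t_{j-1},t_j]$ outside an event of probability at most $Kh$. For bounded predictable $f$,
$$E\Big|\int_{t_{j-1}}^{t_j}f\,dL'\Big|^\alpha\le K\int_{t_{j-1}}^{t_j}E|f_t|^\alpha dt .$$
For the drift of $L'$ this is H\"older's inequality. For the martingale part it follows from the Burkholder--Davis--Gundy inequality, the subadditivity of $x^{\alpha/2}$, and $\int(|z|^\alpha\wedge1)\nu_m(dz)<\infty$. Taking $f_t=g^{(q)}_{m,t-}$ or $f_t=g^{(q)}_{m,t_{j-1}}$, and using $(x\wedge\ep)^2\le\ep^{2-\alpha}x^\alpha$, gives (\ref{mS}). Taking their difference gives the second part of (\ref{mF}).
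\end{proof}

\begin{Lemma}\label{exponent}
If $\alpha'\in\,]1,2]$ exceeds the indices of $L_m$, then $|\psi_m(\xi)|\le K(1+|\xi|)^{\alpha'}$. Moreover there is $\varsigma_m\in\R^2$ such that
$$\psi_m(e^{tp_1}\xi_1,e^{tp_2}\xi_2)=e^{tb_m}\big(\psi_m(\xi)+it\,\varsigma_m\cdot\xi\big),\qquad t\in\R,\ \xi\in\R^2 .$$
\end{Lemma}

\begin{proof}
The bound follows from $|e^{ix}-1-ix|\le2|x|^{\alpha'}$ on $\{|z|\le1\}$, the other terms being $O(1+|\xi|)$. By {\bf A4}, the image of $\nu_m$ under $z\mapsto(e^{tp_1}z_1,e^{tp_2}z_2)$ is $e^{tb_m}\nu_m$. This change of variables leaves the linear functions $\chi_{mq}$ as they are. If $\alpha_{mq}=1$, it moves the truncation level from $1$ to $e^{tp_q}$. The marginal density is then a multiple of $x^{-2}$ on each half line, so the correction is a constant times $it\xi_q$.
\end{proof}

Next we smooth the thresholds. Let $\varrho$ be the probability density on $]0,1[$ proportional to $e^{-1/(v(1-v))}$. Put
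$$\phi(x)=x\int1_{\{|x|\le e^v\}}\varrho(v)\,dv,\qquad F_u(x)=\ep_1\ep_2\,\phi(x_1/\ep_1)\phi(x_2/\ep_2),\qquad \ep_q=\ep e^{u_q}.$$
Then
\begin{equation}\label{Vbar}
\bar V(u):=\int V(u+v)\varrho(v_1)\varrho(v_2)\,dv=\sum_jF_u(\Delta_jX).
\end{equation}
The function $\phi$ is smooth, has compact support and equals $x$ on $[-1,1]$. Hence, for $u\in[0,5]^2$, we have $F_u(x)=x_1x_2$ when $|x|\le\ep$, the second derivatives of $F_u$ are bounded by $K$, and
\begin{equation}\label{lip}
|F_u(x+y)-F_u(x)|\le K\ep(|y|\wedge\ep),\qquad|\nabla F_u(x+y)-\nabla F_u(x)|\le K(|y|\wedge\ep).
\end{equation}
Like $\varrho$, the function $\phi$ is in the Gevrey class of order $2$, that is, $\|\phi^{(k)}\|_\infty\le K^{k+1}(k!)^2$ for all $k$. Write $\phi(x)=\int e^{ix\zeta}\hat\phi(\zeta)d\zeta$, and $\hat F(\zeta)=\hat\phi(\zeta_1)\hat\phi(\zeta_2)$ for $\zeta\in\R^2$. Integrating by parts $2N+2$ times gives
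\begin{equation}\label{gevrey}
\int(1+|\zeta|)^{2N}|\hat F(\zeta)|\,d\zeta\le e^{KN^2},\qquad N\ge1 .
\end{equation}

The last lemma is deterministic. It adapts the commutation argument of \cite{JN09}.

\begin{Lemma}\label{oracle}
If a filter $w$ and a number $\theta$ satisfy $\max_{u\in Q_n}|wV(u)-\theta|\le\tau_n$, then $|\hIC-\theta|\le2\tau_n\|w\|^2$.
\end{Lemma}

\begin{proof}
Since $\sum_uw_u\,\hat wV(u)=\sum_v\hat w_v\,wV(v)$ and both filters sum to $1$,
$$\hIC-\theta=\sum_uw_u\big(\hIC-\hat wV(u)\big)+\sum_v\hat w_v\big(wV(v)-\theta\big).$$
As $\|w\|\ge1$, the modulus is at most $\|w\|\mathcal J(\hat w,\hIC)\le\|w\|\mathcal J(w,\theta)\le\|w\|\tau_n(1+\|w\|)$.
\end{proof}

\section{Main results}

We start with the standard error, which is the threshold version, used in \cite{GM07}, of the one in \cite{BS04}. With $x_j^{(q)}=\Delta_jX^{(q)}1_{\{|\Delta_jX^{(q)}|\le\ep\}}$, let
$$\hat\Sigma_n=\frac1h\sum_{j=1}^n\big(x_j^{(1)}x_j^{(2)}\big)^2-\frac1h\sum_{j=1}^{n-1}x_j^{(1)}x_j^{(2)}x_{j+1}^{(1)}x_{j+1}^{(2)},\qquad
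\Sigma=\int_0^T\big(c_t^{11}c_t^{22}+(c_t^{12})^2\big)dt .$$

\begin{Theorem}[standard error]\label{se}
Under {\bf A1}--{\bf A4} and either {\bf A5} or {\bf A6}, $\hat\Sigma_n\riP\Sigma$.
\end{Theorem}

\begin{proof}
On $\Omega_n$ we have $|x_j-d_j|\le K(|s_j+\Delta_jR|\wedge\ep)$. Indeed, no truncation occurs if $|s_j+\Delta_jR|\le\ep/2$, and the left side is always at most $2\ep$. By (\ref{mR}) and (\ref{mS}),
$$h^{-1}\sum_j|x_j-d_j|^4=O_P(\ep^{4-\alpha}/h),$$
which tends to $0$ for both choices of $\ep$. Also $h^{-1}\sum_j|d_j|^4=O_P(1)$. By H\"older's inequality, replacing each $x_j$ by $d_j$ changes $\hat\Sigma_n$ by $o_P(1)$. Theorem \ref{cont}(ii) completes the proof.
\end{proof}

We now describe the bias along the lines of direction $p$ in the plane of log-thresholds. Let $N=\lceil2/\delta_n\rceil$ under {\bf A5} and $N=2$ under {\bf A6}.

\begin{Proposition}\label{expansion}
Assume {\bf A1}--{\bf A4} and either {\bf A5} or {\bf A6}. There are constants $\eta,\lambda_0>0$, and nonrandom sets $\Lambda_n$ of at most $N^{M+2}$ real numbers of modulus at least $\lambda_0$, such that
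$$\bar V(u)=\theta_n+\sum_{\lambda\in\Lambda_n}B_\lambda(u)+\mathcal E(u),\qquad\int_{[0,5]^2}|\mathcal E(u)|\,du=O_P(h^{1/2+\eta}),$$
where, for every $u$, the function $t\mapsto e^{-\lambda t}B_\lambda(u+tp)$ is a random polynomial of degree less than $N$.
\end{Proposition}

\begin{proof}
We bound each error on $\Omega_n$, either pathwise or in $L^1$, uniformly in $u\in[0,5]^2$. By Fubini's theorem this is enough for the integral.

{\it Step 1: removal of $R$.} By (\ref{mR}) and (\ref{lip}), replacing $\Delta_jX$ by $d_j+s_j$ in (\ref{Vbar}) costs at most $K\ep^{2-r}\sum_t|\Delta R_t|^r$. On $\Omega_n$ we have $\sum_jF_u(d_j)=\theta_n$. It remains to study $\sum_j[F_u(d_j+s_j)-F_u(d_j)]$.

{\it Step 2: freezing.} We replace the $j$th summand by $\Gamma_j=F_u(\bar d_j+\bar s_j)-F_u(\bar d_j)$. Under {\bf A5}, by (\ref{lip}), the error is at most
$$K|d_j-\bar d_j|(|s_j|\wedge\ep)+K\ep(|s_j-\bar s_j|\wedge\ep).$$
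By (\ref{mS}), (\ref{mF}) and the Cauchy--Schwarz inequality, its sum has expectation at most
$$K\big(h^H\ep^{1-\alpha/2}+\ep h^{H+1/\alpha-1}+\ep^2\big).$$

Under {\bf A6} we have $\Gamma_j=F_u(s_j)$. On $\Omega_n$,
$$|F_u(d_j+s_j)-F_u(d_j)-F_u(s_j)-d_j\cdot\nabla F_u(s_j)|\le K|d_j|^21_{\{|s_j|>\ep/2\}},$$
by Taylor's formula and because $F_u(x)=x_1x_2$ for $|x|\le\ep$. By {\bf A1}, $W$ remains a Wiener process if the whole paths of the $L_m$ are added to $\F_0$. All the $s_j$ are then known at time $0$. So by (\ref{mS}) the right side has expectation at most $Kh^2\ep^{-\alpha}$, and its sum has expectation at most $Kh\ep^{-\alpha}$. In the same filtration, the part of $\sum_jd_j\cdot\nabla F_u(s_j)$ driven by $W$ is a sum of martingale differences. Since $|\nabla F_u(s_j)|\le K(|s_j|\wedge\ep)$, both this part and the drift part have $L^1$ norm at most $K\sqrt h\,\ep^{1-\alpha/2}$.

{\it Step 3: compensation.} By (\ref{mS}) and (\ref{lip}), $E\Gamma_j^2\le Kh\ep^{4-\alpha}$. So the martingale sum $\sum_j(\Gamma_j-E[\Gamma_j|\G_{t_{j-1}}])$ has $L^2$ norm at most $K\ep^{2-\alpha/2}$.

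{\it Step 4: expansion.} For $\zeta\in\R^2$ put $\xi_q=\zeta_q/\ep_q$ and
$$A_{jm}=h\psi_m\big(g^{(1)}_{m,t_{j-1}}\xi_1,\,g^{(2)}_{m,t_{j-1}}\xi_2\big),\qquad z_j^0=i\xi\cdot\bar d_j,\qquad z_j=z_j^0+\sum_mA_{jm}.$$
The increments $\Delta_jL_m$ are independent of each other and of $\G_{t_{j-1}}$. Therefore
$$E[\Gamma_j|\G_{t_{j-1}}]=\ep_1\ep_2\int\hat F(\zeta)\big(e^{z_j}-e^{z_j^0}\big)d\zeta .$$
Both $z_j$ and $z_j^0$ have nonpositive real part. By Lemma \ref{exponent}, their moduli are at most $K(1+|\zeta|)^2(|\bar d_j|/\ep+h\ep^{-\alpha})$. For $\mathrm{Re}\,z\le0$ we have $|e^z-\sum_{k<N}z^k/k!|\le|z|^N$. By (\ref{gevrey}), replacing the exponentials by these Taylor polynomials costs in $L^1$ at most
$$e^{KN^2}\ep^2\sum_jE\big(|\bar d_j|/\ep+h\ep^{-\alpha}\big)^N .$$
Under {\bf A5} we have $E|\bar d_j|^N\le(KN)^Nh^{N/2}$ and $h\ep^{-\alpha}\le h^{\delta_n}$. So the cost is at most $e^{KN^2}nh^{N\delta_n}\le e^{KN^2}h=h^{1-o(1)}$. Under {\bf A6} it is at most $Kh\ep^{2-2\alpha}\le Kh\ep^{-\alpha}$.

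Expanding the powers, we are left with the sum of the terms
$$B_\pi(u)=\frac{\ep_1\ep_2}{k!}\sum_j\int\hat F(\zeta)\,\pi_j\,d\zeta .$$
Here $\pi_j$ runs over the ordered products of $k<N$ factors chosen among $i\xi_1\bar d_j^{(1)}$, $i\xi_2\bar d_j^{(2)}$, $A_{j1},\dots,A_{jM}$, with at least one factor $A_{jm}$. Give weight $p_q$ to $i\xi_q\bar d_j^{(q)}$ and weight $b_m$ to $A_{jm}$. Let $\lambda_\pi$ be $p_1+p_2$ minus the total weight of $\pi$.

The shift from $u$ to $u+tp$ multiplies $\ep_q$ by $e^{tp_q}$ and $\xi_q$ by $e^{-tp_q}$. By Lemma \ref{exponent}, $B_\pi(u+tp)$ is $e^{\lambda_\pi t}$ times a polynomial in $t$ of degree at most $k$. Let $\Lambda_n$ be the set of nonzero values of $\lambda_\pi$, and let $B_\lambda$ be the sum of the $B_\pi$ with $\lambda_\pi=\lambda$. Since $\lambda_\pi$ depends only on the multiplicities of the factors, $\Lambda_n$ has at most $N^{M+2}$ elements. The additive semigroup generated by the weights has finitely many points in each bounded interval. This gives a $\lambda_0$ that does not depend on $n$.

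{\it Step 5: the terms with $\lambda_\pi=0$.} Say that a factor {\it involves} $q$ if it is $i\xi_q\bar d_j^{(q)}$, or if it is $A_{jm}$ with $L_m^{(q)}\not\equiv0$. If no factor of $\pi$ involves $q$, then $\pi_j$ does not depend on $\zeta_q$, and $B_\pi=0$ because $\int\hat\phi=\phi(0)=0$. So suppose that both coordinates are involved.

If $k=1$, then $\pi_j=A_{jm}$ with $b_m<2p_1$ and $b_m<2p_2$, so that $\lambda_\pi>0$. This settles the case of {\bf A6}.

Let $k\ge2$, under {\bf A5}. Each factor involves some coordinate. We can therefore pick two different positions in $\pi$, one involving $1$ and the other involving $2$. A factor involving $q$ has weight at least $p_q$, since all indices are at least $1$. Thus $\lambda_\pi=0$ forces $k=2$, with weights exactly $p_1$ and $p_2$. There are two cases.

If one factor is $i\xi_q\bar d_j^{(q)}$, then $B_\pi(u)=\sum_j\bar d_j^{(q)}y_j$, where $y_j$ is $\F_{t_{j-1}}$-measurable and $|y_j|\le Kh\ep^{1-\alpha}$. This martingale sum has $L^2$ norm at most $Kh\ep^{1-\alpha}\le Kh\ep^{-\alpha/2}$.

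If both factors are of type $A_{jm}$, the one of weight $p_1\wedge p_2$ comes from a process whose indices are at most $1$. We apply Lemma \ref{exponent} to it with $\alpha'=2-\alpha/2$. This gives $|B_\pi(u)|\le Kn\ep^2h^2\ep^{-\alpha-\alpha'}\le Kh\ep^{-\alpha/2}$.

There are at most $(M+2)^2$ such terms, and we put them into $\mathcal E$.

{\it Step 6: the orders.} Under {\bf A5} each error is at most $h^{\kappa-o(1)}$, up to a fixed finite random factor in Step 1, with $\kappa$ among
$$1-\frac r2,\qquad \frac12+H-\frac\alpha4,\qquad H+\frac1\alpha-\frac12,\qquad 1,\qquad 1-\frac\alpha4 .$$
All these exceed $1/2$, because $r<1$, $\alpha<2$ and $H>\alpha/4\ge1-1/\alpha$. Under {\bf A6} the exponents are
$$\frac{3(2-r)}8,\qquad 1-\frac{3\alpha}8,\qquad\frac12+\frac{3(2-\alpha)}{16},\qquad\frac{3(4-\alpha)}{16}.$$
They exceed $1/2$, because $r<2/3$ and $\alpha<4/3$.
\end{proof}

\begin{Theorem}[central limit theorem]\label{main}
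Assume {\bf A1}--{\bf A4} and either {\bf A5} or {\bf A6}. Then $h^{-1/2}(\hIC-IC)$ converges stably in law to $\sqrt\Sigma\,\mathcal Z$, where $\mathcal Z$ is standard normal and independent of $\F$. If $\Sigma>0$ a.s., then
$$\frac{\hIC-IC}{\sqrt h\,|\hat\Sigma_n|^{1/2}}\stackrel{d}{\longrightarrow}\mathcal N(0,1).$$
\end{Theorem}

\begin{proof}
We construct a filter to which Lemma \ref{oracle} applies. Let $N_1=N^{M+3}$, and define $\beta_0,\dots,\beta_{N_1}$ by
$$\sum_{l=0}^{N_1}\beta_lx^l=\prod_{\lambda\in\Lambda_n}\Big(\frac{x-e^{\lambda/N_1}}{1-e^{\lambda/N_1}}\Big)^N .$$
Then $\sum_l\beta_l=1$. Each $e^{\lambda/N_1}$ is a root of multiplicity $N$, so $\sum_l\beta_l\,l^ke^{\lambda l/N_1}=0$ for $0\le k<N$. Hence
\begin{equation}\label{kill}
\sum_l\beta_lB_\lambda(u+lp/N_1)=0\qquad\text{for all }u\text{ and all }\lambda\in\Lambda_n .
\end{equation}
Since $(1+e^y)/|1-e^y|\le1+2/|y|$ and $N=O(\log\log n)$,
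\begin{equation}\label{norm}
\|\beta\|:=\sum_l|\beta_l|\le(1+2N_1/\lambda_0)^{N_1}\le\exp\big(K(\log\log n)^{M+4}\big)\le h^{-\delta_n/4}.
\end{equation}
The last inequality uses $\delta_n\log(1/h)\ge\log n/(K\log\log n)$.

Let $\mu$ be the convolution of three measures on $[0,1]^2$: the one with masses $\beta_l$ at the points $lp/N_1$, the one with density $\varrho(v_1)\varrho(v_2)$, and the uniform law. It is carried by $[0,3]^2$ and has total mass $1$. Its total variation and its density are both bounded by $\|\beta\|$. By (\ref{Vbar}), (\ref{kill}) and Proposition \ref{expansion}, for all $u\in[0,3]^2$,
$$\Big|\int V(u+v)\mu(dv)-\theta_n\Big|=\Big|\sum_l\beta_l\int_{[0,1]^2}\mathcal E(u+lp/N_1+v)\,dv\Big|\le\|\beta\|\int_{[0,5]^2}|\mathcal E(v)|\,dv .$$

Let $w$ be the image of $\mu$ under rounding down to the grid $Q_n$. It is a filter, and $\|w\|\le\|\beta\|$. The $j$th summand of $V(u+v)$ is bounded by $K\ep^2$. Rounding $v$ can change it only if some $v_q$ is within $1/n$ of $\log(|\Delta_jX^{(q)}|/\ep)-u_q$, and the set of such $v$ has $|\mu|$-measure at most $K\|\beta\|/n$. Summing over $j$, we obtain
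$$\max_{u\in Q_n}|wV(u)-\theta_n|\le\|\beta\|\big(O_P(h^{1/2+\eta})+K\ep^2\big)=o_P(\tau_n),$$
because $\delta_n\to0$. By Lemma \ref{oracle} and (\ref{norm}), with probability tending to $1$,
\begin{equation}\label{equiv}
|\hIC-\theta_n|\le2h^{1/2+\delta_n/2}=o(\sqrt h).
\end{equation}
Theorem \ref{cont}(i) now gives the stable convergence, which passes to the original model by localization. The last statement follows from Theorem \ref{se}.
\end{proof}

\begin{Remark}
The sum of the co-jumps $\sum_{t\le T}\Delta X^{(1)}_t\Delta X^{(2)}_t$ is estimated by $\sum_j\Delta_jX^{(1)}\Delta_jX^{(2)}-\hIC$. By Theorem \ref{main}, the error is $O_P(\sqrt h)$ whenever the realized covariation has this speed, for instance under the hypotheses of \cite[Theorem 5.4.2]{JP12}.
\end{Remark}

Finally we show why we use both homogeneity and the joint observation of the two prices. Fix $1<\alpha_1\le\alpha_2<2$. Let $\mathcal P$ be the class of laws of the L\'evy processes with $Ee^{i\xi\cdot X_t}=e^{-t\Psi(\xi)}$, where
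\begin{equation}\label{Psi}
\Psi(\xi)=\tfrac12|\xi|^2+\rho\,\xi_1\xi_2+\int(1-\cos\xi\cdot z)\,\nu(dz),\qquad|\rho|\le\tfrac12,
\end{equation}
and $\nu$ is symmetric with $\nu(|z_q|>x)=x^{-\alpha_q}$ for $q=1,2$. So the law of each single price is known, and $IC=\rho T$. Let $\mathcal P_0$ be the subclass with homogeneous L\'evy copula, that is, with $\nu$ satisfying {\bf A4}.

\begin{Theorem}[lower bounds]\label{lower}
With $\ep=h^{1/2-\delta_n}$, the following statements hold for some $\kappa_0>0$.
\begin{itemize}
\item[(a)] $\lim_{x\to\infty}\limsup_n\sup_{P\in\mathcal P_0}P(|\hIC-IC|>x\sqrt h)=0$.
\item[(b)] For all estimators $I_n$ based on $(X_{t_j})_{j\le n}$,
$$\liminf_n\sup_{P\in\mathcal P}P\Big(|I_n-IC|\ge\kappa_0(n\log n)^{-(1+\alpha_2/\alpha_1-\alpha_2)/2}\Big)\ge\tfrac12 .$$
\item[(c)] If $\alpha_1<\alpha_2$, then for all estimators $I_n$ based on $(X^{(1)}_{t_j}+X^{(2)}_{t_j})_{j\le n}$,
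$$\liminf_n\sup_{P\in\mathcal P_0}P\Big(|I_n-IC|\ge\kappa_0(n\log n)^{-(2-\alpha_1)/2}\Big)\ge\tfrac12 .$$
\end{itemize}
The speeds in (b) and (c) are slower than $\sqrt h$ by a power of $n$.
\end{Theorem}

\begin{proof}
(a) On $\mathcal P_0$ we have $a=0$, $R=0$ and constant bounded coefficients, so no localization is needed. The constants in the proof of (\ref{equiv}) depend on $\nu$ only through its marginals. Hence the probability of (\ref{equiv}) tends to $1$ uniformly. It remains to note that $E(\theta_n-\rho T)^2=(1+\rho^2)Th$.

For (b) and (c) we follow the scheme of \cite{JR14}: we construct two models whose exponents agree up to frequencies of order $\sqrt{n\log n}$. The additional task is to respect the marginals and, in (c), homogeneity.

Given an odd real function $\chi\in C_c^\infty(\R)$, write $\chi(y)=\int\sin(yx)k(x)dx$, where $k$ is an odd real Schwartz function. Let $\mu^+$ and $\mu^-$ have as densities the positive and negative parts of $k(z_1)k(z_2)$. Both measures are symmetric, and all their marginals have density $\frac12\|k\|_1|k|$. Since $k$ is odd,
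\begin{equation}\label{diff}
\int(1-\cos\xi\cdot z)(\mu^+-\mu^-)(dz)=\chi(\xi_1)\chi(\xi_2).
\end{equation}
Let $\ell=y_0\sqrt h/(7\sqrt{\log n})$, with $y_0$ chosen below, and let $\kappa>0$ be a small constant.

{\it Construction for (b).} Take $\chi(y)=y$ on $[-1,1]$ and $y_0=1$. Let $\nu_0^\pm$ be $\kappa\ell^{-\alpha_2}$ times the image of $\mu^\pm$ under $z\mapsto(\ell^{\alpha_2/\alpha_1}z_1,\ell z_2)$. As $|k(x)|\le K|x|^{-1-\alpha_q}$, the $q$th marginal density of $\nu_0^\pm$ is at most $K\kappa|x|^{-1-\alpha_q}$. For small $\kappa$ this is below the prescribed density $\frac{\alpha_q}2|x|^{-1-\alpha_q}$. Put the missing mass on the $q$th axis; it is the same for both signs. We obtain measures $\nu^\pm$ allowed in $\mathcal P$. By (\ref{diff}), for $|\xi|\le1/\ell$,
$$\int(1-\cos\xi\cdot z)(\nu^+-\nu^-)(dz)=2\rho_n\xi_1\xi_2,\qquad 2\rho_n=\kappa\ell^{1+\alpha_2/\alpha_1-\alpha_2}.$$
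So the exponents (\ref{Psi}) of $(-\rho_n,\nu^+)$ and $(\rho_n,\nu^-)$ agree for $|\xi|\le y_0/\ell$.

{\it Construction for (c).} Take $\chi\not\equiv0$, nonnegative on $[0,\infty[$ and supported in $\{1\le|y|\le2\}$. The function
$$\Phi(y)=\int_0^\infty\chi(t^{1/\alpha_1}y)\chi(t^{1/\alpha_2}y)\,t^{-2}dt$$
is even, continuous, nonnegative and not identically zero. The integrand vanishes unless $t^{1/\alpha_1-1/\alpha_2}\in[1/2,2]$. Since $\alpha_1\neq\alpha_2$, it follows that $\Phi$ is supported in $\{y_0\le|y|\le y_1\}$ for some $0<y_0<y_1$. Let $\nu_0^\pm$ be the image of
$$\kappa\ell^{2-\alpha_1}\,\mu^\pm(dz)\,t^{-2}1_{\{t>0\}}dt\;v^{-3}1_{\{v>\ell\}}dv$$
under $(z,t,v)\mapsto(vt^{1/\alpha_1}z_1,vt^{1/\alpha_2}z_2)$. Rescaling $t$ shows that $\nu_0^\pm$ satisfies {\bf A4}. Integrating in $t$ and then in $v$,
$$\nu_0^\pm(|z_q|>x)=x^{-\alpha_q}\,\frac{\kappa\ell^{\alpha_q-\alpha_1}}{2-\alpha_q}\int|z_q|^{\alpha_q}\mu^\pm(dz)\le x^{-\alpha_q}$$
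for small $\kappa$. Adding symmetric stable measures on the axes, the same for both signs, gives measures $\nu^\pm$ allowed in $\mathcal P_0$. By (\ref{diff}), for $\xi=(y,y)$ with $|y|\le y_0/\ell$,
$$\int(1-\cos\xi\cdot z)(\nu^+-\nu^-)(dz)=\kappa\ell^{2-\alpha_1}\int_\ell^\infty\Phi(vy)v^{-3}dv=2\rho_ny^2,$$
where now $2\rho_n=\kappa\ell^{2-\alpha_1}\int_0^\infty\Phi(v)v^{-3}dv$. So the exponents of $X^{(1)}+X^{(2)}$ under $(-\rho_n,\nu^+)$ and $(\rho_n,\nu^-)$ agree for $|y|\le y_0/\ell$.

{\it Conclusion.} In both cases, divide an observed increment by $\sqrt h$. Its two possible laws, on $\R^2$ in (b) and on $\R$ in (c), have the form $\varphi*Q^\pm$. Here $\varphi$ is the $\mathcal N(0,I/2)$ density, and $Q^\pm$ are probability measures whose Fourier transforms agree on $\{|\xi|\le\Xi\}$, with $\Xi=7\sqrt{\log n}$.

Let $\vartheta$ be smooth, equal to $1$ on $\{|\xi|\le1/2\}$ and to $0$ on $\{|\xi|\ge1\}$. Let $\varphi_1$ have Fourier transform $(1-\vartheta(\xi/\Xi))e^{-|\xi|^2/4}$. Then $\varphi*(Q^+-Q^-)=\varphi_1*(Q^+-Q^-)$. By the Cauchy--Schwarz inequality and Plancherel's identity,
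$$\|\varphi_1\|_1\le K\|(1+|x|^2)\varphi_1\|_2\le Ke^{-\Xi^2/20}\le Kn^{-2}.$$
The laws of the two samples are therefore at total variation distance $O(1/n)$. The two values of $IC$ differ by $2\rho_nT$. Hence, for any $I_n$, the two probabilities of $\{|I_n-IC|\ge\rho_nT\}$ add up to at least $1-O(1/n)$. Since $\ell$ is a constant multiple of $(n\log n)^{-1/2}$, this proves (b) and (c).
\end{proof}

\section{Appendix}

\begin{Theorem}\label{cont}
Let $D=\int a\,dt+\int\sigma\,dW$, with $a$ and $\sigma$ bounded, adapted and c\`adl\`ag, and let $d_j=\Delta_jD$.
\begin{itemize}
\item[(i)] {\rm(\cite[Theorem 5.4.2]{JP12})} $h^{-1/2}\big(\sum_jd_j^{(1)}d_j^{(2)}-IC\big)$ converges stably in law to $\sqrt\Sigma\,\mathcal Z$, with $\mathcal Z$ standard normal and independent of $\F$.
\item[(ii)] {\rm(\cite[Theorem 2.1]{BGJPS})} As $n\to\infty$,
\begin{gather*}
\frac1h\sum_{j=1}^n\big(d_j^{(1)}d_j^{(2)}\big)^2\riP\int_0^T\big(c_t^{11}c_t^{22}+2(c_t^{12})^2\big)dt,\\
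\frac1h\sum_{j=1}^{n-1}d_j^{(1)}d_j^{(2)}d_{j+1}^{(1)}d_{j+1}^{(2)}\riP\int_0^T(c_t^{12})^2dt .
\end{gather*}
\end{itemize}
\end{Theorem}

\end{document}
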